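\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,theorem}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}
\renewcommand{\theLem}{A.\arabic{Lem}}
\newtheorem{rem}{Remark}

\newcommand{\cqfd}{\hfill $\square$\vspace{3mm}}
\newcommand{\R}{\mathbb R}
\newcommand{\Sk}{\mathcal S^{k-1}}
\newcommand{\Xb}{\mathbf X}
\newcommand{\xb}{\mathbf x}
\newcommand{\vb}{\mathbf v}
\newcommand{\ub}{\mathbf u}
\newcommand{\thetab}{{\pmb\theta}}
\newcommand{\mub}{{\pmb\mu}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf Exact detection limits for directional ANOVA\\ with many small samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
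\maketitle

\begin{abstract}
We determine how much heterogeneity escapes every test of equality of $m$ spherical locations when $m\to\infty$ and each sample has a fixed size $n\geq2$. Heterogeneity is measured by the population between-sample dispersion. Within the class of rotationally symmetric distributions with monotone angular functions, the minimax detection threshold converges to a positive limit, which we compute exactly for every $n$, every dimension $k$ and every lower bound on the mean resultant lengths. Within the FvML model with unspecified concentrations, the threshold is equivalent to $\pi\lambda^2/(kn\log m)$, where $\lambda=0.6627\ldots$ is the Laplace limit; its logarithm is equivalent to $-4(n\kappa_0\log m/\pi)^{1/2}$ if all concentrations are at least $\kappa_0>0$. Finally, for tests that are valid under the whole rotationally symmetric class and aimed at FvML alternatives, the threshold is of order $1/\log m$ if $n\geq3$ and stays away from zero if $n=2$. All these lower bounds are produced by samples of reversed polarity.
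\end{abstract}

\section{Introduction}

Observations on the unit sphere $\Sk$ of $\R^k$ are the raw material of palaeomagnetism, and they are common in meteorology, astronomy and the study of animal orientation; see Watson~(1983) or Mardia and Jupp~(2000). A palaeomagnetic survey often visits many sites and collects only a few specimens at each. Before pooling them, one would like to know whether the locations $\thetab_1,\ldots,\thetab_m\in\Sk$ of the $m$ sites coincide. This is the ANOVA problem $\mathcal H_0:\thetab_1=\ldots=\thetab_m$.

Ley, Swan and Verdebout~(2012) gave an optimality theory for this problem when $m$ is fixed and the samples are large. In their model each sample is rotationally symmetric, with its own unknown monotone angular function. They replace $\mathcal H_0$ by its tangent space and obtain locally and asymptotically most stringent chi-square tests. Ignorance of the angular functions costs nothing in their theory. In particular their pseudo-FvML test, which is asymptotically equivalent to that of Watson~(1983), is valid throughout the model and optimal under Fisher-von Mises-Langevin (FvML) distributions.

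Our aim is to find out how far these conclusions can be carried when the information comes from the number of sites. The main obstacle can be seen on an example. Take two specimens per site, with density $1+a\,\xb'\thetab/6$ with respect to the uniform distribution. In a first survey, $a$ equals $1$ or $5$ with probabilities $3/4$ and $1/4$, so that $\mathcal H_0$ holds. In a second survey, $a$ equals $-1$ or $3$ with probabilities $1/4$ and $3/4$, so that a quarter of the sites have the \emph{reversed} location $-\thetab$. Both surveys have ${\rm E}[a]=2$ and ${\rm E}[a^2]=7$. Their data therefore have the same distribution, whatever the number of sites.

We measure this obstacle exactly, for a fixed number $n\geq2$ of specimens per site. With unspecified angular functions, reversals are the only departures from $\mathcal H_0$ that can be completely hidden. On $\mathcal S^2$, if all sites are known to have mean resultant length at least $\rho$, the supremum of the proportion of reversed sites that can be hidden is
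\[
T_n\big(1/(1-\rho)\big)^{-2},
\]
where $T_n$ is the Chebyshev polynomial of degree $n$. We obtain such a formula in every dimension and deduce the limit, as $m\to\infty$, of the minimax detection threshold. In the FvML model with unspecified concentrations the threshold does tend to zero, but more slowly than any power of $m$. We find its sharp constant, and the sharp constant in its exponent when the concentrations are bounded away from zero. Lastly, tests of pseudo-FvML type can match the order of the FvML threshold if and only if $n\geq3$.

To the best of our knowledge, no such limits are available for directional data. Later multi-sample procedures, such as those of Hallin \emph{et al.}~(2024), also keep $m$ fixed. Paindaveine and Verdebout~(2017, 2020) study weak signals in one large sample, and observe that the power of the Watson test falls back to its level at the antipode. The closest earlier work concerns linear data. Testing whether finitely many means share a sign goes back to Gail and Simon~(1985); see Kim~(2026) for recent results. Juditsky and Nemirovski~(2002) showed, by means of priors with matching moments, that positivity is hard to test in high dimensions, and Blanchard \emph{et al.}~(2018) used this idea to find the separation rate of the Gaussian orthant up to a logarithmic factor. The fact that $n$ trials reveal only $n$ moments of a mixing distribution underlies the rates of Tian \emph{et al.}~(2017) and Kania \emph{et al.}~(2025) for binomial mixtures. These minimax results give orders of magnitude in models with one real parameter per group. Here the common direction is unknown, the nuisance may be a whole function per group, and the constants are exact.

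Our proofs treat a reversed site as an extrapolation of non-reversed ones. With unspecified angular functions, we use the classical extremal property of Chebyshev polynomials (Rivlin and Shapiro~1961, Hoel and Levine~1964). The main step is to identify the quantity to be extrapolated, which turns out to be the density at the antipode. In the FvML model, we combine duality with complex analysis, a strategy used by Polyanskiy \emph{et al.}~(2017) for population recovery. It leads here to an extremal problem for Laplace transforms of measures on an interval, which we solve asymptotically.

Section~\ref{sec:model} sets out the model and defines the detection thresholds. Sections~\ref{sec:semi}, \ref{sec:fvml} and~\ref{sec:pseudo} deal respectively with unspecified angular functions, the FvML model and pseudo-FvML tests. Section~\ref{sec:num} reports numerical values. All proofs are in the Appendix.

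\section{Rotational symmetry and detection thresholds}\label{sec:model}

Let $k\geq2$ and let $U$ be the uniform probability distribution on $\Sk$. We observe $m$ independent samples, also called sites, which satisfy the following assumptions.

\medskip
\noindent{\sc Assumption A.} For $i=1,\ldots,m$, the vectors $\Xb_{i1},\ldots,\Xb_{in}$ are i.i.d.\ with a law $P_i$ whose $U$-density is $\xb\mapsto f_i(\xb'\thetab_i)$. The location $\thetab_i$ belongs to $\Sk$, and the angular function $f_i$ is positive, absolutely continuous and strictly increasing on $[-1,1]$, with finite Fisher information for location.

\medskip
\noindent{\sc Assumption B.} The dimension $k$ and the common sample size $n\geq2$ are fixed, and $m\to\infty$.

\medskip
Assumption~A is the model of Ley \emph{et al.}~(2012), while Assumption~B replaces their large-sample scheme. A law $P$ as in Assumption~A, with location $\thetab$, has mean $\mub(P)=\rho(P)\thetab$, where $\rho(P)\in(0,1)$ is its \emph{mean resultant length}. For $\rho_0\in[0,1)$, we write $\cR(\rho_0)$ for the class of these laws with $\rho(P)\geq\rho_0$. The FvML laws are those with angular function proportional to $t\mapsto e^{\kappa t}$, $\kappa>0$. For $\kappa_0\geq0$, we write $\cF(\kappa_0)$ for the class of FvML laws with $\kappa\geq\kappa_0$. Neither class bounds the concentration from above.

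We measure the departure from $\mathcal H_0$ by
\begin{equation}\label{Delta}
\Delta:=\frac1m\sum_{i=1}^m\|\mub(P_i)\|-\Big\|\frac1m\sum_{i=1}^m\mub(P_i)\Big\|
=\min_{\ub\in\Sk}\frac1m\sum_{i=1}^m\rho(P_i)(1-\thetab_i'\ub).
\end{equation}
This is the population version of the between-sample dispersion of Watson and Williams~(1956). It vanishes if and only if $\mathcal H_0$ holds.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $\cP$ and $\cQ$ be two of the classes above. The \emph{detection threshold} $\eps_m(\cP,\cQ)$ is the infimum of those $\eps>0$ for which some test, possibly randomized,
\begin{itemize}
\item[(i)] rejects with probability at most $\alpha$ whenever $P_1,\ldots,P_m\in\cP$ satisfy $\mathcal H_0$;
\item[(ii)] rejects with probability at least $1-\beta$ whenever $P_1,\ldots,P_m\in\cQ$ satisfy $\Delta\geq\eps$.
\end{itemize}
We abbreviate $\eps_m(\cP,\cP)$ to $\eps_m(\cP)$. The following elementary result serves as a benchmark: when nearly opposite locations are excluded, polynomial rates are attainable.

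\begin{Prop}\label{axis}
Let Assumptions A and B hold and fix $\gamma\in(0,\pi)$. There are a constant $C$ and a test of level $\alpha$ over $\cR(0)$ whose power is at least $1-\beta$ whenever all the angles between $\thetab_1,\ldots,\thetab_m$ are at most $\pi-\gamma$ and
\[
\Delta\geq C\min\big\{m^{-1/4},\ m^{-1/2}/\min\nolimits_i\rho(P_i)\big\}.
\]
\end{Prop}

\section{Unspecified angular functions}\label{sec:semi}

Suppose for a moment that the laws of the sites are drawn independently from a distribution $\Pi$ on $\cR(\rho_0)$. Each sample then has distribution $\Pi^{(n)}:=\int P^{\otimes n}\dd\Pi(P)$. We say that $\Pi$ is \emph{hidden at} $\thetab$ if $\Pi^{(n)}=\Pi_0^{(n)}$ for some distribution $\Pi_0$ on the laws of $\cR(\rho_0)$ with location $\thetab$. No test can distinguish such a $\Pi$ from the null hypothesis.

For $s\in(0,1]$, let $r(s)$ be the length of the mean of the uniform distribution on a spherical cap of $U$-measure $s$. The function $r$ is a decreasing bijection from $(0,1]$ onto $[0,1)$, and we denote its inverse by $s(\cdot)$. For $k=3$, one has $s(\rho)=1-\rho$. With $T_n(\cosh y)=\cosh(ny)$, put
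\begin{equation}\label{w}
w(\rho):=T_n\left(\frac1{\sqrt{(1-\rho_0)\,s(\rho)}}\right)^{-2},\quad\rho\in[0,1),\qquad w(1):=0.
\end{equation}
The function $w$ is continuous and decreasing on $[0,1]$.

\begin{Prop}\label{hidden}
Let $k\geq2$, $n\geq2$ and $0\leq\rho_0\leq\rho<1$.
\begin{itemize}
\item[(i)] If $\Pi$ is hidden at $\thetab$, then $\Pi$-almost every law has location $\thetab$ or $-\thetab$.
\item[(ii)] If $\Pi$ is hidden at $\thetab$, then the laws with location $-\thetab$ and mean resultant length at least $\rho$ have $\Pi$-mass at most $w(\rho)$.
\item[(iii)] For every $w'<w(\rho)$, some $\Pi$ hidden at $\thetab$ gives mass larger than $w'$ to one such law, and its remaining mass to laws with location $\thetab$. Both $\Pi$ and $\Pi_0$ can be taken finitely supported, on smooth angular functions.
\end{itemize}
\end{Prop}

We now return to non-random $P_1,\ldots,P_m$. The next result shows that the hidden configurations account for the whole of the limiting threshold.

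\begin{Prop}\label{semi}
Let Assumptions A and B hold and let $\rho_0\in[0,1)$. Then
\[
\lim_{m\to\infty}\eps_m(\cR(\rho_0))=\eps_\infty:=\max_{\rho_0\leq\rho\leq1}2\rho\,w(\rho)>0 .
\]
If $\rho_0=0$, then $n^2\eps_\infty\to2\lambda^2$ as $n\to\infty$, for every $k$, where $\lambda:=\max_{y>0}y/\cosh y=0.6627\ldots$
\end{Prop}

The limit does not depend on $\alpha$ or $\beta$. For $k=3$, $n=2$ and $\rho_0=0$, we have $w(\rho)=(1-\rho)^2/(1+\rho)^2$. The maximum is then reached at $\rho=\sqrt5-2$, and $\eps_\infty=5\sqrt5-11\approx0.180$.

\begin{rem}
For a given estimate of the common location, the pseudo-FvML statistic of Ley et al.~(2012) is unchanged when one sample is replaced by its antipodes. With a few large samples this is harmless, since the sample means reveal the polarities. Proposition~\ref{semi} shows that, under Assumption~B, no additional check can fully remove this insensitivity.
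\end{rem}

\section{The FvML model}\label{sec:fvml}

The construction behind Proposition~\ref{hidden} moves along a segment of densities, and the FvML family contains no such segment. Assuming FvML distributions does restore consistency, but the rates remain far from those of Proposition~\ref{axis}.

\begin{Prop}\label{fvml}
Let Assumptions A and B hold. Then
\begin{itemize}
\item[(i)] $\displaystyle\eps_m(\cF(0))=(1+o(1))\,\frac{\pi\lambda^2}{k\,n\log m}$;
\item[(ii)] for every fixed $\kappa_0>0$, $\displaystyle\eps_m(\cF(\kappa_0))=\exp\left\{-(4+o(1))\sqrt{\frac{n\kappa_0\log m}{\pi}}\right\}$.
\end{itemize}
\end{Prop}

Part~(ii) shows that the failure of polynomial rates is not due to nearly uniform sites: it occurs for every $\kappa_0$.

Let us indicate where the constant $\pi$ comes from. Give reversed sites a negative concentration. Up to a normalizing factor, the expectation of a statistic computed at one site is then the Laplace transform, in the variable $\kappa$, of a signed measure on a bounded interval. Averages over $m$ sites are reliable as long as this measure has norm well below $\sqrt m$. One must therefore find how fast such a transform can grow on the negative half-line while staying bounded on the positive one. Lemma~\ref{extrap} bounds this growth by a maximum principle in a strip of width $\pi/2$, and Lemma~\ref{Hb} exhibits a transform that attains the bound.

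\section{Pseudo-FvML tests}\label{sec:pseudo}

The pseudo-FvML test of Ley \emph{et al.}~(2012) keeps its asymptotic level under all angular functions and loses nothing against FvML alternatives. The corresponding question here is whether $\eps_m(\cR(0),\cF(0))$ is comparable with $\eps_m(\cF(0))$. Proposition~\ref{semi} does not settle it, since its least favourable alternatives are not FvML.

\begin{Prop}\label{pseudo}
Let Assumptions A and B hold.
\begin{itemize}
\item[(i)] If $n=2$, then $\liminf_{m\to\infty}\eps_m(\cR(0),\cF(0))>0$.
\item[(ii)] If $n\geq3$, then there is a constant $C$ such that, for large $m$,
\[
(1-o(1))\frac{\pi\lambda^2}{k\,n\log m}\leq\eps_m(\cR(0),\cF(0))\leq\frac C{\log m}.
\]
\end{itemize}
\end{Prop}

The role of the third specimen is simple. For any bounded function $F$ and any $\vb\in\Sk$, the statistic $F(\Xb_{i1}'\vb)F(\Xb_{i2}'\vb)\,\Xb_{i3}'\vb$ has nonnegative expectation as soon as $\thetab_i'\vb\geq0$, whatever the angular function. One is then free to tune $F$ to FvML alternatives. We have not determined the sharp constant in Part~(ii).

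\section{Numerical values}\label{sec:num}

Table~\ref{tab} evaluates (\ref{w}) on the ordinary sphere. For diffuse data, the hidden proportion is substantial even with five specimens per site. It decreases geometrically in $n$ and is small for concentrated data. It does not depend on $m$, so a survey can reduce it by taking more specimens per site, but not by visiting more sites.

\begin{table}[htbp]
\caption{Supremum $w(\rho)$ of the proportion of reversed sites with mean resultant length at least $\rho$ that can be hidden in $\cR(\rho_0)$, for $k=3$.}\label{tab}
\vspace{2mm}
\centering
\begin{tabular}{|cc|cccc|}
\hline
$\rho$&$\rho_0$&$n=2$&$n=3$&$n=4$&$n=5$\\
\hline
0.1&0&0.6694&0.4314&0.2531&0.1405\\
0.1&0.1&0.4633&0.2156&0.0909&0.0367\\
\hline
0.2&0&0.4444&0.2000&0.0816&0.0320\\
0.2&0.2&0.2215&0.0606&0.0155&0.0039\\
\hline
0.5&0&0.1111&0.0200&0.0035&0.0006\\
0.5&0.5&0.0204&0.0015&0.0001&$<10^{-5}$\\
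\hline
\end{tabular}
\end{table}

\section*{Appendix}

The letter $C$ denotes positive constants that may depend on the quantities held fixed, but not on $m$ or on the large parameter $b$ introduced below. We fix a pole $\vb\in\Sk$ and put
\[
d(P):=\|\mub(P)\|-\mub(P)'\vb,\qquad\omega(P):=\|\mub(P)\|^2-(\mub(P)'\vb)^2 .
\]
Thus $d(P)=0$ if $P$ has location $\vb$, and $d(P)=2\rho(P)$ if $P$ has location $-\vb$. Also, $\omega(P)$ is the expectation of $\Xb_1'(\mathbf I_k-\vb\vb')\Xb_2$ under $P^{\otimes n}$. All our bounds on thresholds go through the following two lemmas.

\begin{Lem}\label{low}
For each $m$, let $\Pi_0$ be a finitely supported distribution on the laws of $\cP$ with location $\vb$. Let $\Pi_1$ be a finitely supported distribution on $\cQ$ giving mass $w$ to one law with location $-\vb$ and mean resultant length $\rho$, and its remaining mass to laws with location $\vb$. If the chi-square divergence $\chi^2$ of $\Pi_0^{(n)}$ from $\Pi_1^{(n)}$ is $o(1/m)$, then $\eps_m(\cP,\cQ)\geq2w\rho-m^{-1/3}$ for large $m$.
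\end{Lem}

\noindent{\bf Proof.} The divergence between the $m$-fold products is $(1+\chi^2)^m-1\to0$. Hence a test of level $\alpha$ has average power at most $\alpha+o(1)$ when the $P_i$ are drawn independently from $\Pi_1$.

Put $a=\mub(P)'\vb$. We have ${\rm E}_{\Pi_0}[a]\geq0$ and $|{\rm E}_{\Pi_1}[a]-{\rm E}_{\Pi_0}[a]|\leq\sqrt{\chi^2}$, so that ${\rm E}_{\Pi_1}|a|-|{\rm E}_{\Pi_1}[a]|\geq2w\rho-o(m^{-1/2})$. By Chebyshev's inequality, $\Delta\geq2w\rho-m^{-1/3}$ with probability tending to one. Some configuration satisfying this inequality is therefore rejected with probability at most $\alpha+o(1)<1-\beta$. \cqfd

\begin{Lem}\label{up}
For each $m$, let $G(P)=\int\Psi\dd P^{\otimes n}$ with $|\Psi|\leq B$. Suppose that
\begin{align*}
G(P)&\geq d(P)-B\omega(P)&&\text{for all }P\in\cQ,\\
G(P)&\leq\eps+B\omega(P)&&\text{for all }P\in\cP\text{ with }\mub(P)'\vb>0.
\end{align*}
Then $\eps_m(\cP,\cQ)\leq\eps+CB\sqrt{\log m/m}$ for large $m$.
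\end{Lem}

\noindent{\bf Proof.} Let $\Psi^*=\Psi+B\,\xb_1'(\mathbf I_k-\vb\vb')\xb_2$, and let $V$ be a $1/m$-net of $\Sk$ with at most $(3m)^k$ points. For $\ub\in V$, choose an orthogonal matrix $\mathbf O_\ub$ with $\mathbf O_\ub\ub=\vb$ and put
\[
Z_\ub=\frac1m\sum_{i=1}^m\Psi^*(\mathbf O_\ub\Xb_{i1},\ldots,\mathbf O_\ub\Xb_{in}).
\]
By Hoeffding's inequality, with probability at least $1-1/m$ all the $Z_\ub$ are within $\delta=CB\sqrt{\log m/m}$ of their means. Reject when $\min_{\ub\in V}Z_\ub>\eps+2Bm^{-2}+\delta$.

The classes $\cP$ and $\cQ$ are orthogonally invariant. Under $\mathcal H_0$, the point $\ub$ closest to the common location therefore has ${\rm E}[Z_\ub]\leq\eps+2Bm^{-2}$. For laws in $\cQ$, (\ref{Delta}) gives ${\rm E}[Z_\ub]\geq\Delta$ for all $\ub$. Both error probabilities are thus at most $1/m$ when $\Delta>\eps+2Bm^{-2}+2\delta$. \cqfd

If $F$ is bounded, any polynomial of degree at most $n$ in $\int F\dd P$ has the form required of $G$: replace the $j$th power by $F(\xb_1)\cdots F(\xb_j)$.

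\vspace{3mm}
\noindent{\bf Proof of Proposition~\ref{axis}.} Put $\mathbf M=m^{-1}\sum_i\mub(P_i)\mub(P_i)'$, and let $L(\mathbf M)$ be its trace minus its largest eigenvalue. The function $L$ is Lipschitz, and $L(\mathbf M)=0$ under $\mathcal H_0$. The symmetric part $\hat{\mathbf M}$ of $m^{-1}\sum_i\Xb_{i1}\Xb_{i2}'$ satisfies ${\rm E}\|\hat{\mathbf M}-\mathbf M\|^2\leq1/m$ in Frobenius norm. Rejecting for large $L(\hat{\mathbf M})$ therefore gives a test of level $\alpha$ with power at least $1-\beta$ when $L(\mathbf M)\geq Cm^{-1/2}$.

Let $\ub$ be a leading unit eigenvector of $\mathbf M$. One of the two open caps of angular radius $\gamma/2$ around $\pm\ub$ contains no location; say it is the cap around $-\ub$. With $\varphi_i$ the angle between $\thetab_i$ and $\ub$, we have $1-\cos\varphi_i\leq C\sin^2\varphi_i$ and $L(\mathbf M)=m^{-1}\sum_i\rho(P_i)^2\sin^2\varphi_i$. By (\ref{Delta}) and the Cauchy-Schwarz inequality,
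\[
\Delta\leq C\min\big\{L(\mathbf M)^{1/2},\ L(\mathbf M)/\min\nolimits_i\rho(P_i)\big\},
\]
which proves the result. \cqfd

\noindent{\bf Proof of Proposition~\ref{hidden}.} Take $\thetab=\vb$. If $\Pi$ is hidden, then $\int\omega\dd\Pi=\int\omega\dd\Pi_0=0$. Since $\rho(P)>0$, this proves Part~(i).

\emph{Part (ii).} Given a centre, let $u(\xb)$ be the $U$-measure of the cap with that centre whose boundary passes through $\xb$. Under $U$, this coordinate is uniform on $[0,1]$. Let $t(u)$ be the cosine of the angular radius of the cap. Then $t$ is decreasing, $\int_0^1t=0$ and $r(s)=s^{-1}\int_0^st$. For $\tau\in(0,1/2)$, with $u$ centred at $-\vb$, define a smoothed density at $-\vb$ by
\[
y(P):=\int\chi(u(\xb))\dd P(\xb),\qquad\chi(u):=2\tau^{-2}(\tau-u)_+ .
\]

Let $P\in\cR(\rho_0)$ have location $\vb$. Its density is a decreasing function $g$ of the coordinate centred at $\vb$. Hence $y(P)\leq g(1-\tau)$, while
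\[
1-\rho_0\geq\int_0^1(1-t)g\geq g(1-\tau)\int_0^{1-\tau}(1-t)\geq(1-2\tau)\,g(1-\tau).
\]
Thus $0\leq y(P)\leq y_\tau:=(1-\rho_0)/(1-2\tau)$. Consider the polynomial of degree $n$
\[
W_\tau(y):=\tfrac12\big(1+T_n(2y/y_\tau-1)\big)=T_n\big(\sqrt{y/y_\tau}\big)^2 .
\]
It is nonnegative on $[0,\infty)$, and we have shown that
\begin{equation}\label{normal}
W_\tau(y(P))\leq1\quad\text{if }P\in\cR(\rho_0)\text{ has location }\vb.
\end{equation}

Now let $P$ have location $-\vb$. By monotonicity, $P$ is a mixture of uniform distributions on caps centred at $-\vb$. Let $S$ be the random $U$-measure of the cap. Since $\chi$ is nonincreasing, $y(P)\geq{\rm E}[1/\max(S,\tau)]\geq1$. The function $y\mapsto r(1/y)=y\int_0^{1/y}t$ is increasing on $[1,\infty)$, and it is concave because $s\mapsto\int_0^st$ is concave. Jensen's inequality gives
\[
\rho(P)={\rm E}[r(S)]\leq{\rm E}[r(\max(S,\tau))]+1-r(\tau)\leq r(1/y(P))+1-r(\tau).
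\]
Suppose that $\tau\to0$ and that $P$ varies with $\rho(P)\to\rho^*\in[0,1]$. Every finite limit point $y^*$ of $y(P)$ then satisfies $y^*\geq1$ and $r(1/y^*)\geq\rho^*$. As $T_n$ increases to infinity on $[1,\infty)$, it follows that
\begin{equation}\label{reversed}
\liminf W_\tau(y(P))\geq1/w(\rho^*).
\end{equation}

If $\Pi$ is hidden, then $\int W_\tau(y(P))\dd\Pi=\int W_\tau(y(P))\dd\Pi_0\leq1$ by (\ref{normal}). By (\ref{reversed}) and Fatou's lemma, the $\Pi$-integral of $1/w(\rho(P))$ over the laws with location $-\vb$ is at most one. Part~(ii) follows because $w$ is decreasing.

\emph{Part (iii).} We regard densities as functions of $\xb'\vb$. Smoothing the uniform density on a cap around $-\vb$ of measure slightly below $s(\rho)$ gives a smooth, positive, strictly decreasing density $h$ with mean resultant length at least $\rho$ and with $\max h$ as close as we wish to $1/s(\rho)$. Fix $c\in(0,1-\rho_0)$. Let $p$ be an FvML density with location $\vb$, so concentrated that $g^*=c+(1-c)p$ has mean resultant length at least $\rho_0$. Put $\bar a=c/\max h<1$ and
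\[
g_a:=\frac{(1-a)g^*-(\bar a-a)h}{1-\bar a}.
\]
Then $g_a$ integrates to one, and $g_1=h$. For $0\leq a\leq\bar a$, the function $g_a$ is strictly increasing, and it is positive because $(\bar a-a)h\leq(1-a)c$. Its mean resultant length is at least that of $g^*$. It thus defines a law of $\cR(\rho_0)$ with location $\vb$.

Let $a_j=\bar a(1+\cos(j\pi/n))/2$ and $\ell_j=\prod_{i\neq j}(1-a_i)/(a_j-a_i)$ for $j=0,\ldots,n$. The sign of $\ell_j$ is $(-1)^j$. Lagrange's formula, applied to the polynomials $1$ and $T_n(2a/\bar a-1)$, gives $\sum_j\ell_j=1$ and $\sum_j|\ell_j|=T_n(2/\bar a-1)$. Applied to $a\mapsto g_a^{\otimes n}$, it gives
\[
h^{\otimes n}+\sum_{j\ {\rm odd}}|\ell_j|\,g_{a_j}^{\otimes n}=\sum_{j\ {\rm even}}\ell_j\,g_{a_j}^{\otimes n}.
\]
Both sides have mass $(1+T_n(2/\bar a-1))/2=T_n(\bar a^{-1/2})^2$. After normalization they define $\Pi$ and $\Pi_0$. The mass given to $h$ is $T_n(\bar a^{-1/2})^{-2}$, which tends to $w(\rho)$ as $c\to1-\rho_0$ and $\max h\to1/s(\rho)$. \cqfd

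\noindent{\bf Proof of Proposition~\ref{semi}.} Proposition~\ref{hidden}(iii) and Lemma~\ref{low} show that the lower limit of $\eps_m(\cR(\rho_0))$ is at least $\eps_\infty$.

For the converse, fix $\eta>0$. By (\ref{reversed}) and the compactness of $[\rho_0,1]$, we can fix $\tau$ so small that $\eps_\infty W_\tau(y(P))\geq d(P)-\eta$ for all $P\in\cR(\rho_0)$ with location $-\vb$. The same inequality is trivial for location $\vb$.

For arbitrary $P\in\cR(\rho_0)$, let $\varphi\leq\pi/2$ be the angle between its location and the nearer of $\pm\vb$. Let $\tilde P$ be the image of $P$ under the plane rotation $\mathbf O$ of angle $\varphi$ that takes its location to that pole. By concavity of $s\mapsto sr(s)$, we have $1-s\leq Cr(s)$. The representation by caps then bounds the total variation norm of $P-U$ by $C\rho(P)$. Since $K:=\chi\circ u$ is Lipschitz and $U$ is invariant,
\[
|y(\tilde P)-y(P)|=\Big|\int\big(K(\mathbf O\xb)-K(\xb)\big)\dd(P-U)(\xb)\Big|\leq C\varphi\rho(P)\leq C\omega(P)^{1/2}.
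\]
Also $|d(\tilde P)-d(P)|\leq\omega(P)^{1/2}$. Replacing $P$ by $\tilde P$ therefore changes $\eps_\infty W_\tau(y(P))$ and $d(P)$ by a total of at most $C\omega(P)^{1/2}\leq\eta+B\omega(P)$, where $B$ is a large constant. Together with (\ref{normal}), this shows that Lemma~\ref{up} applies to $G(P)=\eps_\infty W_\tau(y(P))+2\eta$ with $\eps=\eps_\infty+3\eta$. As $\eta$ is arbitrary, the limit is $\eps_\infty$.

Finally let $\rho_0=0$ and write $s=\cosh^{-2}(y/n)$, so that $\eps_\infty=\sup_{y\geq0}2r(s)/\cosh^2y$. We have $r(s)=s^{-1}\int_s^1(-t)\leq(1-s)/s=\sinh^2(y/n)$, and the ratio of the two sides tends to one as $s\to1$. Since $n\sinh(y/n)\leq2\sinh(y/2)$, the functions $n^2r(s)/\cosh^2y$ converge to $y^2/\cosh^2y$ uniformly in $y\geq0$. \cqfd

We turn to the FvML model. Put $\sigma=(1-\xb'\vb)/2\in[0,1]$. For $\kappa\in\R$, let $P_\kappa$ be the law with $U$-density $e^{-2\kappa\sigma}/N(\kappa)$, where $N(\kappa)=\int e^{-2\kappa\sigma}\dd U$ is decreasing and $N(0)=1$. Negative values of $\kappa$ correspond to the location $-\vb$. Write $A(\kappa)=\rho(P_\kappa)$ for $\kappa>0$. We use the standard facts that $A$ is increasing, $A(\kappa)\leq\kappa/k$, $A(\kappa)\sim\kappa/k$ as $\kappa\to0$, and $1-A(\kappa)\leq C/\kappa$ (see Watson~1983). For a real signed measure $\nu$ on $[0,1]$, $\|\nu\|$ is the total variation norm, and the Laplace transform is $H(z)=\int e^{-z\sigma}\dd\nu(\sigma)$.

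\begin{Lem}\label{extrap}
Let $S_b(x)$ be the supremum of $H(-x)$ over all $\nu$ such that $\|\nu\|\leq e^{\pi b/2}$ and $|H|\leq1$ on $[0,\infty)$. Then, for fixed $x,y>0$ and as $b\to\infty$,
\[
S_b(x)\leq\exp\big(2\sqrt{bx}+o(1)\big)\qquad\text{and}\qquad S_b(y^2/b)\leq\cosh(2y)+o(1).
\]
\end{Lem}

\noindent{\bf Proof.} On the strip $0<\re\psi<\pi/2$, put $z(\psi)=\cos\psi-1/\cos\psi$ and
\[
J(\psi)=H(bz(\psi))\exp\{-b(\psi+\tan\psi)\}.
\]
In this strip, $\re\cos\psi\geq0$, $\re\tan\psi\geq0$ and $|1/\cos\psi-\tan\psi|=|\tan(\pi/4-\psi/2)|\leq1$. Hence $(-\re z(\psi))_+\leq1+\re\tan\psi$. Since $|H(z)|\leq\|\nu\|e^{(-\re z)_+}$, the analytic function $J$ is bounded.

On the line $\re\psi=0$, we have $z(\psi)\geq0$ and $\re(\psi+\tan\psi)=0$. On the line $\re\psi=\pi/2$, apart from the point $\pi/2$, the number $z(\psi)$ is purely imaginary and $\re(\psi+\tan\psi)=\pi/2$. In both cases $|J|\leq1$. The maximum principle for bounded analytic functions allows finitely many exceptional boundary points, so $|J|\leq1$ in the strip.

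Near the origin, $z(\psi)=-\zeta(\psi)^2$, where $\zeta(\psi)=\sin\psi/\sqrt{\cos\psi}$ is odd and locally invertible, and $\psi+\tan\psi=2\zeta+O(|\zeta|^3)$. For small $\xi/b\in\mathbb C$, choose the sign in $\zeta(\psi)=\pm i\xi/b$ so that $\re\psi\geq0$. We obtain
\[
|H(\xi^2/b)|\leq\exp\big(2|\im\xi|+C|\xi|^3b^{-2}\big)\qquad\text{for }|\xi|\leq b/C.
\]
Taking $\xi=i\sqrt{bx}$ gives the first claim.

As $b\to\infty$, the functions $\xi\mapsto H(\xi^2/b)$ form a normal family. Each limit $E$ is entire of exponential type at most $2$, and is real with $|E|\leq1$ on $\R$. The inequality of Duffin and Schaeffer~(1938) states that such a function satisfies $|E(\xi)|\leq\cosh(2\im\xi)$. Taking $\xi=iy$ gives the second claim. \cqfd

\noindent{\bf Proof of the lower bounds in Proposition~\ref{fvml}.} Fix $\eta>0$ and let $b=(1+\eta)\pi^{-1}\log m$. In Part~(i), put $\kappa_0=0$ and $\kappa^*=y^2/(2nb)$, where $y/\cosh y=\lambda$. In Part~(ii), put $\kappa^*=\kappa_0$. Let $x=2n(\kappa_0+\kappa^*)$ and $\Lambda=S_b(x)+1/b$. By Lemma~\ref{extrap}, $\Lambda\leq m^{o(1)}$.

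We claim that there are finitely many $z_l>0$ and $c_l\in\R$ such that, on $[0,1]$,
\begin{equation}\label{rep}
e^{x\sigma}=\sum_lc_le^{-z_l\sigma}+R(\sigma),\qquad\sum_l|c_l|\leq\Lambda,\qquad\|R\|_\infty\leq\Lambda e^{-\pi b/2}.
\end{equation}
Indeed, the continuous functions admitting such a representation form a convex subset of $C[0,1]$ with nonempty interior. If $e^{x\sigma}$ did not belong to it, the Hahn-Banach theorem would give a measure $\nu\neq0$ with
\[
H(-x)\geq\Lambda\Big(\sup_{z>0}|H(z)|+e^{-\pi b/2}\|\nu\|\Big).
\]
Normalizing the bracket to one contradicts $\Lambda>S_b(x)$.

Let $\bar\sigma$ be the average of $\sigma$ over one sample, so that $P_\kappa^{\otimes n}$ has density $p_\kappa=e^{-2n\kappa\bar\sigma}/N(\kappa)^n$. Evaluate (\ref{rep}) at $\bar\sigma$ and multiply by $e^{-2n\kappa_0\bar\sigma}/N(-\kappa^*)^n$. This gives
\[
p_{-\kappa^*}=\sum_lc_l'\,p_{\kappa_l}+R',\qquad\kappa_l=\kappa_0+z_l/(2n),
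\]
with $|c_l'|\leq|c_l|$ and $\|R'\|_\infty\leq\|R\|_\infty$, because $N$ is decreasing. Move the term $(\int R'\dd U^{\otimes n})\,p_{\kappa_0+1}$ from the remainder into the sum. We may then assume that
\[
\sum_lc_l'=1,\qquad\sum_l|c_l'|\leq\Lambda+o(1),\qquad\|R'\|_\infty\leq C\Lambda e^{-\pi b/2}.
\]

Put $w=2/(1+\sum_l|c_l'|)$. Let $\Pi_0$ give mass $w(c_l')_+$ to $P_{\kappa_l}$. Let $\Pi_1$ give mass $w$ to $P_{-\kappa^*}$ and mass $w(-c_l')_+$ to $P_{\kappa_l}$. Both are probability distributions. The densities of $\Pi_1^{(n)}$ and $\Pi_0^{(n)}$ differ by $wR'$, and the first is at least $wp_{-\kappa^*}\geq w/C$. Hence $\chi^2\leq C\Lambda^2e^{-\pi b}=o(1/m)$, and Lemma~\ref{low} yields
\[
\eps_m(\cF(\kappa_0))\geq\frac{4A(\kappa^*)}{1+\Lambda+o(1)}-m^{-1/3}.
\]
By Lemma~\ref{extrap}, the right-hand side is at least $(1-o(1))\lambda^2/(knb)$ in Part~(i), and at least $C^{-1}\exp(-4\sqrt{n\kappa_0b})$ in Part~(ii). Let $\eta\to0$. \cqfd

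The upper bounds need three more lemmas. The first constructs a transform with the growth allowed by Lemma~\ref{extrap}.

\begin{Lem}\label{Hb}
For $b\geq1$, let
\[
H_b(z):=\frac12\sqrt{\frac b\pi}\,e^{\pi b/2}\int_\R e^{-z\sech u}\cos(bu)(\sech u)^{1/2}\dd u .
\]
\begin{itemize}
\item[(i)] $H_b$ is the Laplace transform of a measure $\nu_b$ on $[0,1]$ with $\|\nu_b\|\leq C\sqrt b\,e^{\pi b/2}$.
\item[(ii)] $|H_b(z)-\cos(2\sqrt{bz})|\leq C(1+z)^{3/2}b^{-1/2}$ for all $z\geq0$.
\item[(iii)] $H_b(-x)>0$ for all $x\geq0$. For fixed $\eta\in(0,1)$ and $x_1>0$, uniformly in $0\leq x\leq e^{b/4}$ as $b\to\infty$,
\[
e^{-x}H_b(-x)\geq(1-o(1))\cosh\big(2(1-\eta)\sqrt{b\min(x,x_1)}\big).
\]
\end{itemize}
\end{Lem}

\noindent{\bf Proof.} Part~(i) follows by substituting $\sigma=\sech u$.

\emph{Part (ii).} Replace $\cos(bu)$ by $e^{ibu}$. For $0\leq\im u<\pi/2$ we have $\re\sech u>0$, so the integrand is analytic and bounded by $|\sinh\re u|^{-1/2}$. By Cauchy's theorem and dominated convergence, the path can be moved to $\im u=\pi/2$. This gives
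\[
H_b(z)=\sqrt{b/\pi}\,\re\left[e^{-i\pi/4}\int_0^\infty e^{i(bu+z/\sinh u)}(\sinh u)^{-1/2}\dd u\right].
\]
Put $\Phi(u)=bu+z/u$. The classical formula $\int_0^\infty e^{i\Phi(u)}u^{-1/2}\dd u=\sqrt{\pi/b}\,e^{i\pi/4+2i\sqrt{bz}}$ reduces the claim to
\[
\Big|\int_0^\infty e^{i\Phi}a\Big|\leq\frac{C(1+z)^{3/2}}b,\qquad a(u):=\frac{e^{iz(1/\sinh u-1/u)}}{(\sinh u)^{1/2}}-\frac1{u^{1/2}} .
\]
The function $a$ vanishes at $0$ and at infinity, and $|a'(u)|\leq C(1+z)\min(u^{-1/2},u^{-3/2})$.

We use van der Corput's lemma (Stein~1993, Chapter~VIII). It bounds $|\int e^{i\Phi}a|$ over an interval by $C(\sup|a|+\int|a'|)$ times $(\inf|\Phi''|)^{-1/2}$, or times $(\inf|\Phi'|)^{-1}$ if $\Phi'$ is monotone. Let $\delta=2\sqrt{z/b}$. On $(0,\delta]$ we have $\Phi''\geq b/(2\delta)$, so this interval contributes at most $C(1+z)\delta b^{-1/2}$. On $[\delta,\infty)$, $\Phi'$ is increasing and at least $3b/4$, so this interval contributes at most $C(1+z)/b$. Part~(ii) follows.

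\emph{Part (iii).} Let $M_j$ be the $j$th moment of $\nu_b$, so that $H_b(-x)=\sum_jM_jx^j/j!$. The beta integral
\[
\int_\R\cos(bu)(\sech u)^c\dd u=2^{c-1}|\Gamma((c+ib)/2)|^2/\Gamma(c)
\]
shows that $M_j>0$ and that
\begin{equation}\label{rec}
\frac{M_{j+2}}{M_j}=\frac{(j+\frac12)^2+b^2}{(j+\frac12)(j+\frac32)}.
\end{equation}
By Stirling's formula, $M_0\to1$ and $M_1\sim2b$. Hence $M_j\geq(1-o(1))(4b)^jj!/(2j)!$, uniformly in $j$, and
\[
H_b(-x)\geq(1-o(1))\cosh(2\sqrt{bx})\quad\text{uniformly in }x\geq0.
\]
This proves the claim for $x\leq b^{-1/2}$. It also does so for $b^{-1/2}\leq x\leq x_1$, where the factor $e^{-x}$ is outweighed by $e^{2\eta\sqrt{bx}}/2$. For $x_1\leq x\leq2b$ and large $b$, the concave function $2\sqrt{bx}-x$ is smallest at $x_1$, which settles this range too.

It remains to treat $2b\leq x\leq e^{b/4}$. For large $b$ and $|j-b|\leq2$, we have $M_j\geq(1-o(1))b^j/j!\geq e^{b/2}$. By (\ref{rec}), $(j+3)M_{j+2}\geq(j+1)M_j$. Therefore $M_j\geq e^{b/2}/(j+1)$ for all $j\geq b$. A Poisson variable with mean $x$ lies in $[x/2,2x]$ with probability at least $1/2$, so that $e^{-x}H_b(-x)\geq e^{b/2}/(5x)\geq e^{b/4}/5$. This exceeds the required bound. \cqfd

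The next lemma turns $H_b$ into a statistic of a single observation.

\begin{Lem}\label{F}
Fix $\kappa_0\geq0$, $\eta\in(0,1/4)$ and $x_1>0$. For large $b$ there is a smooth function $F$ of $\xb'\vb$, with $\|F\|_{C^2}\leq e^{(1+\eta)\pi b/2}$, such that $Y(\kappa):=\int F\dd P_\kappa$ has the following properties.
\begin{itemize}
\item[(i)] $|Y(\kappa)|\leq1$ for all $\kappa\geq\kappa_0$. If $\kappa_0=0$, then also $A(\kappa)Y(\kappa)^2\leq C/b$ for all $\kappa>0$.
\item[(ii)] Uniformly in $\kappa\geq0$,
\[
Y(-\kappa)\geq(N(\kappa_0)-o(1))\cosh\big(2(1-\eta)^3\sqrt{b\min(2\kappa+2\kappa_0,x_1)}\big).
\]
\end{itemize}
\end{Lem}

\noindent{\bf Proof.} Let $\bar H=\eta^{-1}\int_{1-\eta}^1H_{s^2b}\dd s$, and let $\bar\nu$ be the corresponding measure. Averaging Lemma~\ref{Hb}(ii) gives
\begin{equation}\label{Hbar}
|\bar H(z)|\leq\min\big\{1,C(bz)^{-1/2}\big\}+C(1+z)^{3/2}b^{-1/2},\qquad z\geq0.
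\end{equation}
Put $\tau=e^{-\eta b/(k+5)}$, and let $\xi$ be a random variable with a fixed smooth density supported in $[1,2]$. Take the image of the product of $\bar\nu$ and the law of $\xi$ under $(\sigma,\xi)\mapsto\eta+(1-\eta)\sigma-\tau\xi$. It has a smooth density $h$ supported in $[\tau,1-\tau]$, with $\|h\|_{C^2}\leq C\|\bar\nu\|\tau^{-3}$. Let $q(\sigma)\propto(\sigma(1-\sigma))^{(k-3)/2}$ be the density of $\sigma$ under $U$. Let $\chi_0$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
\[
F_1(\sigma)=e^{2\kappa_0\sigma}\frac{h(\sigma)}{q(\sigma)},\qquad F_2(\sigma)=\cosh(2\sqrt{bx_1})\,\chi_0\Big(\frac{1-\sigma}{\sqrt\tau}\Big).
\]
Then $\|F_1+F_2\|_{C^2}\leq C\sqrt b\,e^{\pi b/2}\tau^{-k-5}\leq e^{(1+\eta)\pi b/2}$ for large $b$. With $z=2(\kappa-\kappa_0)$,
\begin{equation}\label{EF}
\int F_1\dd P_\kappa=\frac{e^{-\eta z}\,{\rm E}[e^{\tau z\xi}]\,\bar H((1-\eta)z)}{N(\kappa)},\qquad\kappa\in\R.
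\end{equation}

Let $\kappa\geq\kappa_0$. Restricting the integral defining $N$ to $\sigma\leq\eta/4$ gives $N(\kappa)\geq e^{-\eta z/4}/C$. By (\ref{Hbar}), the modulus of (\ref{EF}) is then at most $C(bz)^{-1/2}$, which is $o(1)$ for $z\geq b^{-1/2}$. For $z\leq b^{-1/2}$, it is at most $(1+o(1))/N(\kappa_0)$. Moreover, $P_\kappa$ gives a cap around $-\vb$ no more mass than $U$ does, so that
\[
0\leq\int F_2\dd P_\kappa\leq C\cosh(2\sqrt{bx_1})\,\tau^{1/4}=o(1/b).
\]
Hence Part~(i) holds for $F=c_b(F_1+F_2)$, with suitable constants $c_b\leq1$ tending to $N(\kappa_0)$. Its second assertion uses $A(\kappa)\leq\min(z,1)$.

Now evaluate (\ref{EF}) at $-\kappa\leq0$, and put $x=2\kappa+2\kappa_0$ and $x'=(1-\eta)x$. Since $N(-\kappa)\leq e^x$,
\[
\int F_1\dd P_{-\kappa}\geq e^{-2\tau x}e^{-x'}\bar H(-x')>0.
\]
For $x\leq\tau^{-3/4}$, Part~(ii) follows from Lemma~\ref{Hb}(iii), because $\tau^{-3/4}\leq e^{(1-\eta)^2b/4}$ and $F_2\geq0$. For $x>\tau^{-3/4}$, the mean of $1-\sigma$ under $P_{-\kappa}$ is $(1-A(\kappa))/2\leq C\tau^{3/4}$. Markov's inequality then gives $\int F_2\dd P_{-\kappa}\geq(1-C\tau^{1/4})\cosh(2\sqrt{bx_1})$, and Part~(ii) follows again. \cqfd

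The last lemma handles locations other than $\pm\vb$. The error has to be of order $\omega(P)$, rather than $\omega(P)^{1/2}$, for the sharp constant to be preserved.

\begin{Lem}\label{off}
For every $P\in\cF(\kappa_0)$ there is a $\tilde\kappa$ with $|\tilde\kappa|\geq\kappa_0$, positive if $\mub(P)'\vb>0$, such that for every $C^2$ function $F$ of $\xb'\vb$,
\[
\Big|\int F\dd P-\int F\dd P_{\tilde\kappa}\Big|\leq C\|F\|_{C^2}\,\omega(P)\qquad\text{and}\qquad|d(P)-d(P_{\tilde\kappa})|\leq C\omega(P)^{1/2}.
\]
\end{Lem}

\noindent{\bf Proof.} Let $P$ have concentration $\kappa$ and location $\thetab$, at angle $\varphi\leq\pi/2$ from the nearer pole $\pm\vb$. Then $\omega(P)=A(\kappa)^2\sin^2\varphi$.

If $\kappa_0>0$ or $\kappa\geq1$, take $\tilde\kappa=\pm\kappa$. We have $\pm\Xb'\vb=\Xb'\thetab\cos\varphi+\Xb'\ub\sin\varphi$ for a unit vector $\ub\perp\thetab$, and ${\rm E}[\Xb'\ub\mid\Xb'\thetab]=0$. By Taylor's formula the two integrals differ by at most $C\|F\|_{C^2}\varphi^2$. This suffices, since $A(\kappa)$ is bounded away from zero.

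Otherwise, take $\tilde\kappa=\pm\kappa\cos\varphi$. The density of $P$ with respect to $P_{\tilde\kappa}$ is proportional to $e^{l\xb'\ub}$, for a unit vector $\ub\perp\vb$ and $l=\kappa\sin\varphi\leq C\omega(P)^{1/2}$. By symmetry,
\[
\int F\dd P=\frac{\int F\cosh(l\xb'\ub)\dd P_{\tilde\kappa}}{\int\cosh(l\xb'\ub)\dd P_{\tilde\kappa}}=\int F\dd P_{\tilde\kappa}+O(\|F\|_\infty l^2).
\]

In both cases, the choice $F=\xb'\vb$ shows that $\|\mub(P)-\mub(P_{\tilde\kappa})\|\leq C\omega(P)^{1/2}$, which gives the second inequality. \cqfd

\noindent{\bf Proof of the upper bounds in Proposition~\ref{fvml}.} Fix $\eta\in(0,1/4)$, let $b=(1-2\eta)(n\pi)^{-1}\log m$, and take $F$ from Lemma~\ref{F}, with $x_1$ specified below. Then $\|F\|_{C^2}^n\leq m^{(1-\eta)/2}$. Put
\[
W(P):=\frac12\Big(1+T_n\Big(\int F\dd P\Big)\Big).
\]
By Lemma~\ref{F}(i), $0\leq W(P_\kappa)\leq1$ for $\kappa\geq\kappa_0$. We now choose $\eps$ so that, for large $m$,
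\begin{equation}\label{cert}
\eps W(P_{-\kappa})\geq2A(\kappa)\quad\text{for all positive }\kappa\geq\kappa_0.
\end{equation}

In Part~(i), take $x_1=2k$, so that $\min(2\kappa,x_1)\geq2kA(\kappa)$. The polynomial $T_n$ is increasing on a neighbourhood of $[1,\infty)$, and $T_n(cy)/T_n(y)\to1$ uniformly in $y\geq1$ as $c\to1$. Lemma~\ref{F}(ii) and the inequality $\cosh y\geq y/\lambda$ therefore give, uniformly in $\kappa$,
\begin{align*}
W(P_{-\kappa})&\geq(1-o(1))\cosh^2\big(n(1-\eta)^3\sqrt{2kbA(\kappa)}\big)\\
&\geq(1-o(1))(1-\eta)^6\lambda^{-2}kn^2b\cdot2A(\kappa).
\end{align*}
So (\ref{cert}) holds with $\eps=\lambda^2/((1-\eta)^7kn^2b)$. In Part~(ii), take $x_1=4\kappa_0$. Lemma~\ref{F}(ii) then shows that (\ref{cert}) holds with $\eps=C\exp(-4n(1-\eta)^3\sqrt{\kappa_0b})$.

For arbitrary $P\in\cF(\kappa_0)$, Lemma~\ref{off} gives
\[
|W(P)-W(P_{\tilde\kappa})|\leq Cm^{(1-\eta)/2}\omega(P),\qquad|d(P)-d(P_{\tilde\kappa})|\leq m^{-1/4}+Cm^{1/4}\omega(P).
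\]
Hence Lemma~\ref{up} applies to $G=\eps W+m^{-1/4}$ with $B=Cm^{(1-\eta)/2}$, and
\[
\eps_m(\cF(\kappa_0))\leq\eps+m^{-1/4}+Cm^{-\eta/2}\sqrt{\log m}=(1+o(1))\,\eps.
\]
Substituting the value of $b$ and letting $\eta\to0$ completes the proof. \cqfd

\noindent{\bf Proof of Proposition~\ref{pseudo}.} \emph{Part (i).} The function $t\mapsto(1-a)e^t+ae^{-t}$ is positive and strictly increasing on $[-1,1]$ for $a=\pm1/9$, because $e^2<8$. Consider the laws $(1-a)P_1+aP_{-1}$, where $P_{\pm1}$ stands for $P_\kappa$ with $\kappa=\pm1$. Under $\Pi_0$, let $a$ equal $1/9$ or $-1/9$ with probabilities $5/9$ and $4/9$. Under $\Pi_1$, let $a$ equal $1$ or $0$ with probabilities $1/81$ and $80/81$. In both cases ${\rm E}[a]={\rm E}[a^2]=1/81$, so that $\Pi_0^{(2)}=\Pi_1^{(2)}$. The distribution $\Pi_0$ is carried by laws of $\cR(0)$ with location $\vb$, and $\Pi_1$ by $\cF(0)$. By Lemma~\ref{low}, the lower limit is at least $2A(1)/81$.

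\emph{Part (ii).} The lower bound follows from Proposition~\ref{fvml}(i), since $\cF(0)\subset\cR(0)$. For the upper bound, take $F$ from Lemma~\ref{F} with $\kappa_0=0$, $\eta=1/5$, $x_1=1$ and $b=(4\pi)^{-1}\log m$, so that $\|F\|_{C^2}^2\leq m^{3/10}$. With $C_1$ the constant of Lemma~\ref{F}(i), put
\[
G(P):=-3\Big(\int F\dd P\Big)^2\mub(P)'\vb+\frac{3C_1}b+m^{-1/4}.
\]
This is the expectation of a function of three observations that is bounded by $Cm^{3/10}$. For every law with $\mub(P)'\vb>0$, we have $G(P)\leq3C_1/b+m^{-1/4}$.

For large $m$, we also have $G(P_\kappa)\geq d(P_\kappa)+m^{-1/4}$ for all $\kappa\in\R$. For $\kappa\geq0$ this is Lemma~\ref{F}(i). For $\kappa<0$ it holds because $Y(\kappa)\geq1-o(1)$ by Lemma~\ref{F}(ii). Applying Lemma~\ref{off} to $F$ and to $\xb'\vb$, we obtain $G(P)\geq d(P)-Cm^{3/10}\omega(P)$ for all $P\in\cF(0)$. Lemma~\ref{up} now gives $\eps_m(\cR(0),\cF(0))\leq C/\log m$. \cqfd

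\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. \emph{Electron. J. Stat.} {\bf 12}. arXiv:1702.03760.

Duffin, R. J. and Schaeffer, A. C. (1938). On some inequalities of S. Bernstein and W. Markoff for derivatives of polynomials. \emph{Bull. Amer. Math. Soc.} {\bf 44}.

Gail, M. and Simon, R. (1985). Testing for qualitative interactions between treatment effects and patient subsets. \emph{Biometrics} {\bf 41}.

Hallin, M., Liu, H. and Verdebout, T. (2024). Nonparametric measure-transportation-based methods for directional data. \emph{J. Roy. Statist. Soc. Ser. B} {\bf 86}. arXiv:2212.10345.

Hoel, P. G. and Levine, A. (1964). Optimal spacing and weighting in polynomial prediction. \emph{Ann. Math. Statist.} {\bf 35}.

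Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. \emph{Ann. Statist.} {\bf 30}.

Kania, L., Wasserman, L. and Balakrishnan, S. (2025). Testing random effects for binomial data. arXiv:2504.13977.

Kim, D. (2026). Testing sign agreement. arXiv:2608.10294.

Ley, C., Swan, Y. and Verdebout, T. (2012). Efficient ANOVA for directional data. arXiv:1205.4259.

Mardia, K. V. and Jupp, P. E. (2000). \emph{Directional Statistics}. Wiley.

Paindaveine, D. and Verdebout, T. (2017). Inference on the mode of weak directional signals: a Le Cam perspective on hypothesis testing near singularities. \emph{Ann. Statist.} {\bf 45}. arXiv:1512.04594.

Paindaveine, D. and Verdebout, T. (2020). Detecting the direction of a signal on high-dimensional spheres: non-null and Le Cam optimality results. \emph{Probab. Theory Related Fields} {\bf 176}. arXiv:1711.02504.

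Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proceedings of the Conference on Learning Theory}.

Rivlin, T. J. and Shapiro, H. S. (1961). A unified approach to certain problems of approximation and minimization. \emph{J. Soc. Indust. Appl. Math.} {\bf 9}.

Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University Press.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. \emph{Advances in Neural Information Processing Systems} {\bf 30}.

Watson, G. S. (1983). \emph{Statistics on Spheres}. Wiley.

Watson, G. S. and Williams, E. J. (1956). On the construction of significance tests on the circle and the sphere. \emph{Biometrika} {\bf 43}.

\endgroup

\end{document}
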